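\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The price of cyclic keys in $k$-d trees for distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree for distributed data can be built from a fixed list of sums, all computed in one pass. In this article we ask how long the list must be if the $L$ leaves are to have nearly equal probability, for every density on the $p$-dimensional cube whose values vary by a factor of at most $\Lambda>1$. Order $L$ sums suffice when the longest side of each cell is cut. For the canonical tree, which cycles through the coordinates, we show that the answer is of order $L\log L$ in the plane, and is $L(\log L)^{p-1+o(1)}$ in general. Statistics of tensor-product form need polynomially more. For the trigonometric statistics of Chakravorty, Cleveland, and Wolfe, held to finite precision, we find the exact exponent of $L$ in the limit of small tolerance: it is $\log_2\{(2^p\Lambda+2^p-2)/(\Lambda+2^p-2)\}$.
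\end{abstract}

\section{Introduction}

Partitions of a data set into neighborhoods of equal size underlie much of local regression and proximity search. The canonical $k$-d tree (Bentley, 1975) obtains one by cutting at medians, with the coordinate to be cut, or key, taken in cyclic order. Since each median depends on earlier cuts, this is awkward when the data are spread over many machines. Chakravorty, Cleveland, and Wolfe (2022) instead compute $(2J+1)^p$ trigonometric sums in a single pass, and then grow the whole tree from these sums. Their guarantee concerns a tree of fixed depth, as first the sample size and then $J$ tend to infinity. Their simulations show that balance deteriorates with depth.

This raises the question of how many sums a tree with $L$ leaves requires. The tree has $L-1$ cuts, and its leaves have volume about $1/L$, so one might expect order $L$ sums, or $J\asymp L^{1/p}$. We show that this is correct if the longest side is always cut, and false for cyclic keys, whatever sums are used and however they are processed. For cyclic keys we determine the optimal number to within a constant factor in the plane, and to within a factor $(\log\log L)^{p-1}$ in higher dimensions. For the trigonometric sums we determine the exponent of $L$, and show that the original algorithm attains it.

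Several lines of work are related. Additive statistics were treated as a general framework by Chakravorty et al.\ (2021), and moments were used to approximate univariate quantiles by Gan et al.\ (2018). Summaries that approximate the count in every box have been studied by Wei and Yi (2018) and Cormode et al.\ (2021), and deterministic linear sketches for point queries by Nelson et al.\ (2012). Lower bounds for these tasks do not apply here, because a tree builder needs only $L$ boxes and chooses them itself. As to the shape of cells, Dickerson et al.\ (2000) showed the benefit of longest-side cuts for searching. Bazzani and Dasgupta (2026) proved for cyclic keys that uniform data give bounded aspect ratios, and that the mean diameter is $O(L^{-1/p})$ for any density. We need statements of the opposite kind, which force a thin cell into \emph{every} approximately balanced tree.

This article proceeds as follows. Section \ref{sec:int} sets out the model and the intuition, and section \ref{sec:main} states the main results. Section \ref{sec:con} gives constructions that match or nearly match our lower bounds, section \ref{sec:scale} compares the costs, and section \ref{sec:disc} discusses what remains open.

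\section{Intuition underlying the cost of cyclic keys}\label{sec:int}

Fix $p\ge2$ and $\Lambda>1$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p$ and $\Lambda$. Let $\F_\Lambda$ be the set of probability densities on $[0,1]^p$ with $\operatorname{ess\,sup}f\le\Lambda\operatorname{ess\,inf}f$, so that $1/\Lambda\le f\le\Lambda$. For a closed box $R$, write $\mu(R)=\int_Rf$ for its mass, $|R|$ for its volume, $s_i(R)$ for its sides, and $s(R)=\min_is_i(R)$.

A tree of depth $D$ is formed from the cube by $D$ levels of axis-parallel cuts, every cell being cut once at each level. It has $L=2^D$ leaves. It is \emph{cyclic} if level $d$ uses the key $t(d)\in\{1,\dots,p\}$ with $t(d)\equiv d\pmod p$. It is \emph{$\eps$-balanced} for $f$ if
\[
e^{-\eps}\le L\,\mu(R)\le e^{\eps}\quad\text{for every leaf }R.
\]
Summing over leaves shows that every cell $Q$ of depth $d$ then satisfies $|\log(2^d\mu(Q))|\le\eps$, and so $|Q|\asymp2^{-d}$. Throughout, $0<\eps\le\eps_0$ and $D\ge D_0$, where $\eps_0$ and $D_0$ are suitable constants depending only on $p$ and $\Lambda$.

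We work in the large-sample limit, where the average of $\tau(x)$ over the data becomes $\int\tau f$. A \emph{scheme of size $N$} consists of integrable functions $\tau_1\equiv1,\tau_2,\dots,\tau_N$ and an arbitrary map from $\mathbb{R}^N$ to trees of depth $D$. It is \emph{$\eps$-accurate} if, for every $f\in\F_\Lambda$, the tree assigned to $(\int\tau_kf)_{k\le N}$ is $\eps$-balanced for $f$. It is a \emph{product scheme} if each axis has a list of univariate functions, including the constant $1$, and the $\tau_k$ are all the products of one function from each list. Grid histograms and the trigonometric sums are examples.

To see why keys matter, follow a branch as it enters a thin slab of higher density, perpendicular to the first axis. The cells must lose extra volume, and only the cuts along that axis are affected, so the first side absorbs the whole loss. If the branch next enters a slab of lower density perpendicular to the second axis, the volume is returned to the second side. The density is now as before, but the aspect ratio has changed, and cyclic keys do nothing to correct it. By repetition we can produce about $(\log L)^{p-1}$ different shapes at any location. A scheme fixed in advance must be ready for all of them, and a product scheme must resolve the thinnest along every axis at once.

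\section{Main results}\label{sec:main}

\subsection{Lower bounds for arbitrary additive statistics}\label{sub:any}

Let $\cV$ be the span of $\tau_1,\dots,\tau_N$. We first observe that a scheme must be able to approximate its own leaves.

\begin{lemma}\label{lem:dual}
Let $R$ be a leaf of the tree that an $\eps$-accurate scheme returns for some $f\in\F_{\sqrt\Lambda}$. Then some $g_R\in\cV$ satisfies $\|g_R-1_R\|_1\le C\eps|R|$.
\end{lemma}

The next lemma says that a density can dictate the shape of a leaf, however the builder uses its tolerance. For $u\in\mathbb{R}^p$ with $\sum_iu_i=0$, put $\sigma_i(u)=L^{-1/p}e^{u_i}$.

\begin{lemma}\label{lem:force}
There are constants $c_1>0$ and $K\ge1$ with the following property. For every $z\in[0,1]^p$ and every such $u$ with $\|u\|_\infty\le c_1D$, there is $f\in\F_{\sqrt\Lambda}$ such that, in every cyclic tree that is $\eps$-balanced for $f$, each leaf $R$ containing $z$ satisfies
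\[
K^{-1}\le s_i(R)/\sigma_i(u)\le K\quad\text{for }1\le i\le p.
\]
\end{lemma}

The idea of building a density scale by scale in order to force distortion goes back to Burago and Kleiner (1998) and McMullen (1998), who used it for Jacobians of bi-Lipschitz maps. The two lemmas lead to our first theorem.

\begin{theorem}\label{thm:any}
Every $\eps$-accurate scheme has $N\ge L$. If its trees are cyclic, then:

(A) $N\ge cL(\log L/\log\log L)^{p-1}$.

(B) $N\ge cL\log L$ when $p=2$.

(C) $N\ge cL^{1+c}$ when it is a product scheme.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:any} for both lemmas and the theorem.
\end{proof}

\subsection{The exact exponent for trigonometric statistics}\label{sub:trig}

The statistics of Chakravorty et al.\ (2022) are the products formed from the list $1$, $\cos((2j-1)x)$, $\sin((2j-1)x)$, $1\le j\le J$, on each axis. We recall their algorithm. Put $G_J(x;0)=0$, $G_J(x;1)=1$, and
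\[
G_J(x;a)=\frac12-\frac2\pi\sum_{j=1}^J\frac{\sin((2j-1)(x-a))}{2j-1}\quad\text{for }0<a<1.
\]
The estimated mass of $R=\prod_i[a_i,a_i']$ is
\begin{equation}\label{eq:nu}
\nu(R)=\int f(x)\prod_{i=1}^p\big(G_J(x_i;a_i')-G_J(x_i;a_i)\big)\,dx.
\end{equation}
This is a linear combination of the statistics, with coefficients at most $2^p$ in absolute value. Each cell is cut at any interior position that gives its children equal estimated mass.

We say that the statistics have \emph{precision $b$}, for an integer $b\ge1$, if each nonconstant one is supplied with an arbitrary error of at most $2^{-b}$. The algorithm then uses the supplied values in \eqref{eq:nu}. Define
\[
\rho(\theta)=\frac{2^p\theta+2^p-2}{\theta+2^p-2},\qquad\rho=\rho(\Lambda)\in(2,2^p),\qquad\alpha=\frac{\log_2\rho}{p}.
\]
The number $\rho$ is the largest factor by which a side can keep shrinking per cycle of keys.

\begin{lemma}\label{lem:thin}
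(A) Let $f\in\F_\Lambda$, and suppose that the cells of depth $k$ in a cyclic tree satisfy $|\log(2^k\mu(Q))|\le\eta_k\le1$ for $0\le k\le d$. Then every cell of depth $d$ has $s(Q)\ge c\exp(-C\sum_k\eta_k)\,\rho^{-d/p}$.

(B) For every $\theta\in[\sqrt\Lambda,\Lambda]$ there is $f\in\F_{\theta(1+C\eps)}$, not depending on $D$, such that in every cyclic tree that is $\eps$-balanced for $f$, the leaf at the origin has $s_1\le C\rho(\theta)^{-D/p}$.
\end{lemma}

\begin{theorem}\label{thm:trig}
Let the trigonometric statistics have order $J\ge2$ and precision $b$.

(A) If $J/\log J\ge CL^\alpha/\eps$ and $b\ge C\log J$, then for every $f\in\F_\Lambda$ all the cuts of the algorithm with cyclic keys exist, and every choice of them gives an $\eps$-balanced tree.

(B) If any rule whatever turns these statistics into an $\eps$-balanced cyclic tree for every $f\in\F_\Lambda$, then $b(J+b)\ge cL^{\alpha-C\eps}$.

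(C) If the algorithm always cuts a longest side, then (A) holds with $1/p$ in place of $\alpha$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:trig} for the lemma and the theorem.
\end{proof}

\section{Constructing a balanced $k$-d tree from few statistics}\label{sec:con}

Standard approximations show that Theorem \ref{thm:any} is sharp or nearly so. For cyclic keys we use the masses of all dyadic boxes of one volume, as in hyperbolic wavelet approximation (DeVore et al., 1998) and the dyadic binnings discussed by Cormode et al.\ (2021).

\begin{theorem}\label{thm:con}
(A) There is an $\eps$-accurate scheme with cyclic trees and $N\le C\eps^{-2}L\log^{p-1}(L/\eps)$.

(B) There is an $\eps$-accurate scheme with longest-side cuts and $N\le C\eps^{-p}L$.
\end{theorem}

\begin{proof}
(A) Record the masses of the $\binom{m+p-1}{p-1}2^m$ dyadic boxes of volume $2^{-m}$. Let $E_k$ denote averaging over dyadic intervals of length $2^{-k}$, and put $\Delta_0=E_0$ and $\Delta_k=E_k-E_{k-1}$. The recorded masses determine the signed measure $\nu$, of total mass one, with density
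\[
\sum_{k_1+\dots+k_p\le m}(\Delta_{k_1}\otimes\dots\otimes\Delta_{k_p})f.
\]
For an interval $I$ of length $s$,
\[
\|\Delta_k1_I\|_1\le4\min(s,2^{-k})=4\sqrt{s2^{-k}}\;2^{-|k+\log_2s|/2}.
\]
The $\Delta_k$ are self-adjoint, so expanding $1_R$ and summing the omitted terms gives, for every box $R$,
\[
|\nu(R)-\mu(R)|\le C\sqrt{2^{-m}|R|}\le C\sqrt{2^{-m}\mu(R)}.
\]
Cut each cell so as to bisect $\nu$, which is possible by continuity, and take $2^m$ to be a large multiple of $L/\eps^2$. For a leaf $R$, the number $x=L\mu(R)$ satisfies $|x-1|\le\eps\sqrt x$. Hence $|\log x|\le|x^{1/2}-x^{-1/2}|\le\eps$.

(B) Record the histogram of mesh $1/J$, whose density lies in $\F_\Lambda$, and cut longest sides at its medians. Each child keeps at least $1/(1+\Lambda)$ of the side that is cut, so by induction all aspect ratios are at most $1+\Lambda$. Every leaf thus has $s(R)\ge cL^{-1/p}$. Only bins meeting the boundary of $R$ contribute to the error in its mass. For $J\ge L^{1/p}$ this error is therefore $O(|R|L^{1/p}/J)$, and it suffices to take $J=\lceil CL^{1/p}/\eps\rceil$.
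\end{proof}

\section{Depth and computational scalability}\label{sec:scale}

For a fixed small tolerance, Theorems \ref{thm:any} and \ref{thm:con} show that the least number of statistics is of order $L$ with free keys. With cyclic keys it is of order $L\log L$ when $p=2$, and is $L(\log L)^{p-1+o(1)}$ for every $p$.

For the trigonometric statistics, take for example $\eps=1/\log L$ and $b$ a large multiple of $\log L$. Theorem \ref{thm:trig} then shows that the number of statistics needed with cyclic keys is $L^{\log_2\rho}$, up to powers of $\log L$. Table \ref{tab} evaluates this exponent. In three dimensions, a density ratio of ten already makes the worst-case cost more than quadratic in the number of leaves. By part (C), changing the order of keys makes it nearly linear, with no change to the form of the map-reduce step.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
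&$\Lambda\to1$&$\Lambda=2$&$\Lambda=10$&$\Lambda=100$&$\Lambda\to\infty$\\
\midrule
$p=2$&1&1.32&1.81&1.98&2\\
$p=3$&1&1.46&2.43&2.93&3\\
\bottomrule
\end{tabular}
\caption{\label{tab}The exponent $\log_2\rho$.}
\end{table}

Parts (A) and (C) tolerate errors of size $J^{-C}$ in the statistics. By Hoeffding's inequality, they therefore also hold with high probability when the statistics come from an independent sample of size polynomial in $J$.

\section{Discussion}\label{sec:disc}

We have shown that the order of keys affects how much must be recorded about the data. Cyclic keys cost a power of $\log L$ for the best additive statistics, and a power of $L$ for those of product form.

These are worst-case results for statistics that are fixed in advance and must serve every density in $\F_\Lambda$. They do not cover random subsamples or nonadditive mergeable summaries (Agarwal et al., 2013). They also assume no smoothness: given a modulus of continuity, a histogram of size independent of $L$ would suffice. We have not removed the factor $(\log\log L)^{p-1}$ for $p\ge3$, nor optimized the dependence on $\eps$. Finally, our exact exponent concerns finite precision. For trigonometric statistics known exactly, we prove only the bound of Theorem \ref{thm:any}(C).

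\appendix

\section{Proofs of results from section \ref{sub:any}}\label{ap:any}

\subsection{Proof of Lemma \ref{lem:dual}}

Let $\|h\|_\infty\le1$ and $\int hg=0$ for all $g\in\cV$. For a small constant $c$, the density $f+ch$ lies in $\F_\Lambda$ and has the same statistics as $f$. The same tree is then $\eps$-balanced for both, so
\[
c\Big|\int_Rh\Big|\le(e^\eps-e^{-\eps})/L\le C\eps|R|.
\]
By the Hahn--Banach theorem, the supremum of $\int_Rh$ over these $h$ is the $L^1$ distance from $1_R$ to $\cV$.\qed

\subsection{Proof of Lemma \ref{lem:force}}

Put $\lambda=\frac12\log\Lambda$. Consider an $\eps$-balanced cyclic tree for some $f\in\F_{\sqrt\Lambda}$, and a branch $Q_0\supset\dots\supset Q_D$ of cells containing $z$. Define
\[
v_d=\log(2^d|Q_d|),\qquad y_i(d)=\sum_{k\le d,\ t(k)=i}(v_k-v_{k-1}).
\]
Then
\begin{equation}\label{eq:y}
\sum_iy_i(d)=v_d,\qquad|v_d|\le\lambda+1,\qquad\log s_i(Q_d)=y_i(d)-\tfrac dp\log2+O(1).
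\end{equation}
Both children of a cell have volume comparable to it. Hence $s_i(Q_{d'})\le Ce^{-c(d'-d)}s_i(Q_d)$ for $d'\ge d$.

We group the levels into stages of length $m$. Stage $j\ge1$ has a \emph{setting} $a^j\in\mathbb{R}^p$ with $\sum_ia^j_i\le0$, and a box
\[
P_j=\prod_i[z_i-r^j_i,\,z_i+r^j_i],\qquad r^j_i=2^{-(j-1/2)m/p}\exp(a^j_i).
\]
Let $P_0=[0,1]^p$. Up to normalization, let $f(x)$ be $\sqrt\Lambda$ if the largest $j$ with $x\in P_j$ is even, and $1$ if it is odd.

\medskip\noindent\textbf{Claim.} \emph{There are constants $c_0,C_0$ such that, for all $H\ge1$ and $\delta\in(0,1]$, we can choose $m$ and $\eps_0$ so that the following holds for any settings. Let $d_0=(j-1)m$ and $d_1=jm\le D$. Suppose that $Q_{d_0}\subset P_{j-1}$, and that $w=y(d_0)-a^j$ has $\|w\|_\infty\le H$. Then $Q_{d_1}\subset P_j$, and $\Delta=y(d_1)-y(d_0)$ satisfies}
\begin{equation}\label{eq:stage}
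|\Delta_i|\le C_0e^{-c_0(\max_kw_k-w_i)}+\delta,\qquad\Big|\sum_i\Delta_i-(-1)^{j+1}\lambda\Big|\le\delta.
\end{equation}

In the proof of the claim, constants do not depend on $H$, $\delta$, or $m$. For $d_0\le d\le d_1$, put $\phi_d=|Q_d\cap P_j|/|Q_d|$. The boxes after $P_j$ cover a fraction $O(2^{-m/2})$ of $Q_d$. On the rest of $Q_d$, the density takes one of its two values inside $P_j$ and the other outside. Since $-v_d$ is within $\eps$ of the logarithm of the mean density on $Q_d$,
\begin{equation}\label{eq:psi}
v_d=\psi(\phi_d)+O(\eps+2^{-m/2}),
\end{equation}
where $\psi$ has Lipschitz constant $O(1)$ and $\psi(1)-\psi(0)=(-1)^{j+1}\lambda$. We take $m$ large and then $\eps_0$ small, so that $m(\eps_0+2^{-m/2})$ is at most a small multiple of $\delta$.

Let $T_i$ be the first $d\in[d_0,d_1]$ with $s_i(Q_d)\le r^j_i$, or $d_1$ if there is none. Let $T=T_k$ be the largest of these. For $d_0\le d<T$,
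\[
\phi_d\le2r^j_k/s_k(Q_d)\le2s_k(Q_{T-1})/s_k(Q_d)\le Ce^{-c(T-d)},
\]
and the final bound is trivial for $d=T$. A cut with key $i$ after level $T_i$ does not change $\phi$, because the $i$th side of the cell already lies within that of $P_j$. Summing the increments of \eqref{eq:psi} over cuts with key $i$, we obtain
\begin{equation}\label{eq:drift}
|y_i(d)-y_i(d_0)|\le Ce^{-c(T-T_i)}+\delta\quad\text{for }d_0\le d\le d_1.
\end{equation}
In particular this is $O(1)$, so \eqref{eq:y} gives
\[
\log\big(s_i(Q_d)/r^j_i\big)=w_i-(d-d_0-m/2)(\log2)/p+O(1).
\]
If $m$ is large in terms of $H$, the right side is positive at $d_0$ and negative at $d_1$. Hence $Q_{d_1}\subset P_j$ and $T_i=d_0+m/2+pw_i/\log2+O(1)$. Now \eqref{eq:drift} gives the first part of \eqref{eq:stage}. The second follows from \eqref{eq:psi}, since $\phi_{d_0}=O(2^{-m/2})$ and $\phi_{d_1}=1$. This proves the claim.

\medskip
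We now choose settings under which errors do not accumulate. There are $n=\lfloor D/(2pm)\rfloor$ rounds, each of $2p$ stages. Round $l=0,\dots,n-1$ has target $u^l=(l/n)u$. For $1\le i\le p$, its stage $2i-1$ has setting $u^l-A\mathbf{e}_i$, where $\mathbf{e}_i$ is the $i$th unit vector, and its stage $2i$ has setting $u^l$. Put $\delta=\min(1,\lambda)/(12p)$ and $C_1=2p(C_0+1)$. Choose $B$, $B'$, and $A$ positive, in this order, so that
\[
C_0e^{-c_0(B-2C_1-2\lambda-1)}\le\delta,\quad B'=p(B+C_1)+\lambda+1,\quad C_0e^{-c_0(A-2B')}\le\delta.
\]
Take $m$ and $\eps_0$ from the claim with $H=A+B'$. With $c_1=\lambda/(8pm)$ and $D\ge2pm$, successive targets differ by at most $\lambda/2$ in each coordinate.

We show by induction that $x=y-u^l$ has $\min_ix_i\ge-B$ at the start of round $l$. This is clear for $l=0$. Each stage to which the claim applies changes a coordinate by at most $C_0+1$. Stage by stage, then, $\min_ix_i\ge-B-C_1$ throughout the round, $\|x\|_\infty\le B'$ by \eqref{eq:y}, and the claim continues to apply.

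A coordinate that starts above $-B+C_1+\lambda$ ends above $-B+\lambda$. Any other coordinate $i$ stays at or below $-B+2C_1+\lambda$, whereas $\max_kx_k\ge-\lambda-1$. By \eqref{eq:stage} and the choice of $B$, it changes by at most $2\delta$ in each even stage. By the choice of $A$, stage $2k-1$ changes each coordinate other than $k$ by at most $2\delta$, and so raises coordinate $k$ by at least $\lambda-2p\delta$. Thus coordinate $i$ gains at least $\lambda-6p\delta\ge\lambda/2$ over the round. In both cases the inequality $x_i\ge-B$ survives the change of target.

It follows that $\|y(2pmn)-u\|_\infty\le B'$. Fewer than $2pm$ levels remain, so $y(D)=u+O(1)$, and \eqref{eq:y} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:any}}

Let $\eta=C\eps\le1/4$ be the relative error in Lemma \ref{lem:dual}. If some boxes $R$ have disjoint interiors, then their approximants $g_R$ are linearly independent. Indeed, $\sum a_Rg_R=0$ implies
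\[
\sum|a_R||R|=\Big\|\sum a_R(1_R-g_R)\Big\|_1\le\eta\sum|a_R||R|.
\]
Applied to the leaves returned for the uniform density, this gives $N\ge L$.

Now let the trees be cyclic. Decrease $c_1$ if necessary, so that $\sigma_i(u)\le L^{-1/(2p)}$ whenever $\|u\|_\infty\le c_1D$. For each such $u$, apply both lemmas at every point $z$ of a grid in the cube with spacings $3K\sigma_i(u)$. We obtain a family $\cR_u$ of pairwise disjoint boxes, $\asymp L$ in number. Each has sides within a factor $K$ of $\sigma_i(u)$, and has an approximant $g_R\in\cV$ with $\|g_R-1_R\|_1\le\eta|R|$.

\medskip
(A) We use the inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{i,j}A_{ij}^2$, as in Alon (2009). Let $u$ range over the integer vectors with sum zero and $\|u\|_\infty\le c_1D$. There are $S\asymp D^{p-1}$ of them. Let $\cR$ list all $M\asymp LS$ members of the families $\cR_u$, with multiplicity. We may assume that $N\le LS$.

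By Auerbach's lemma, $\cV$ has a basis of $L^1$ unit vectors whose coefficient functionals have norm one. The sum $w$ of their absolute values satisfies $\int w\le N$, and $|g|\le\|g\|_1w$ almost everywhere for $g\in\cV$. The set $G=\{w\le LS^2\}$ therefore omits volume at most $1/S$. Put $\bar g_R=g_R1_G/|R|$, so that
\[
\|\bar g_R\|_1\le2,\qquad\|\bar g_R\|_\infty\le2LS^2.
\]
The matrix $A_{RR'}=\int_{R'}\bar g_R$, indexed by $\cR$, has rank at most $N$. Since each family is disjoint,
\[
\operatorname{tr}A\ge(1-\eta)M-\sum_R\frac{|R\setminus G|}{|R|}\ge\tfrac34M-CL\ge\tfrac12M.
\]

Let $Z_u=\prod_i[-K\sigma_i(u),K\sigma_i(u)]$ and $k(\xi)=\#\{u:\xi\in Z_u\}$. At most $k(x-x')$ members of $\cR$ contain both $x$ and $x'$. Put $r=\lceil5\log S\rceil$. If $k(\xi)>(2r+1)^{p-1}$, then $\xi\in Z_u\cap Z_{u'}$ for some pair with $\|u-u'\|_\infty>r$. Because $u-u'$ has sum zero,
\[
|Z_u\cap Z_{u'}|=(2K)^pL^{-1}e^{-\|u-u'\|_1/2}\le CL^{-1}e^{-r}.
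\]
These exceptional $\xi$ thus occupy volume at most $CS^2e^{-r}/L\le C/(LS^3)$. As $k\le S$ everywhere,
\begin{align*}
\sum_{R'}A_{RR'}^2&\le\iint|\bar g_R(x)|\,|\bar g_R(x')|\,k(x-x')\,dx\,dx'\\
&\le4(2r+1)^{p-1}+2\cdot2LS^2\cdot S\cdot\frac C{LS^3}\le Cr^{p-1}.
\end{align*}
The rank inequality gives $N\ge cM/r^{p-1}\ge cL(D/\log D)^{p-1}$.

\medskip
(B) We count sign patterns, a method used for $L^1$ approximation of the Rademacher functions by Malykhin (2020). Each family $\cR_u$ covers area at least $4\kappa$, for a constant $\kappa>0$ depending only on $K$. Decrease $\eps_0$ so that $\eta\le\kappa/4$. Choose an integer $B>2$ with $2(2/B)^\kappa\le e^{-1}$, and put $a=\log(K^2B)$. For $1\le j\le S=\lfloor c_1D/a\rfloor$, write $\cR_j$ for the family with $u=(ja,-ja)$. These families have $M\asymp LD$ members in all, and we may assume that $N\le M$. Two distinct boxes of $\cR_j$ are \emph{neighbors} if their grid indices differ by at most $B$ in each coordinate.

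Suppose that some of the $M$ boxes are marked. Let $U_j$ be the union of the marked boxes in $\cR_j$ that have no marked neighbor, and let $W$ be the set of points lying in at least $\kappa S$ of the $U_j$. We first show that
\begin{equation}\label{eq:W}
|W|\le e^{-S}\quad\text{for every marking.}
\end{equation}
Put $h_j=L^{-1/2}e^{-ja}$. A vertical line meets $U_j$ in intervals of length between $h_j/K$ and $Kh_j$, separated by gaps of at least $KBh_j$. Those that meet a segment $I$ of length at least $KBh_j$ therefore have total length at most $2|I|/B$. This applies when $I$ is the whole unit segment, and also when it is an interval of $U_{j'}$ with $j'<j$. By induction, any $l$ of the sets $U_j$ have intersection of area at most $(2/B)^l$. Thus $|W|\le2^S(2/B)^{\kappa S}\le e^{-S}$.

Now draw $n=\lfloor\delta L\rfloor$ independent uniform points $X_1,\dots,X_n$, and mark $R$ if $\sum_lg_R(X_l)>1/2$. The marking records the position of $(\sum_l\tau_k(X_l))_{k\le N}$ relative to $M$ fixed half-spaces of $\mathbb{R}^N$. Hence at most $\sum_{i\le N}\binom Mi\le(eM/N)^N$ markings can occur.

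We have $X_1\in U_j$ provided that $X_1$ lies in some $R\in\cR_j$ and
\[
\sum_{R'\in\cR_j}|g_{R'}-1_{R'}|(X_1)<\frac14,\qquad\sum_{l\ge2}\ \sum_{R'=R\text{ or a neighbor}}|g_{R'}(X_l)|<\frac14.
\]
By Markov's inequality, these two conditions fail with probabilities at most $4\eta$ and $CB^2\delta$. For a small constant $\delta$, we get $P(X_1\in U_j)\ge2\kappa$ for every $j$, and so $P(X_1\in W)\ge\kappa$. By symmetry, with probability at least $\kappa/2$, at least $\kappa n/2$ of the points lie in $W$. For the set $W$ of any one fixed marking, \eqref{eq:W} bounds the probability of this event by $2^ne^{-\kappa nS/2}$. Therefore
\[
\kappa/2\le(eM/N)^N\,2^ne^{-\kappa nS/2}.
\]
For large $D$ this gives $N\log(eM/N)\ge cM$, and hence $N\ge cM\ge cLD$.

\medskip
(C) Fix an axis $i$, and choose $u$ with $u_i=-c_1D$. The family $\cR_u$ contains at least $cL^{1/p}e^{c_1D}$ boxes whose projections $I$ on that axis are disjoint. Averaging $g_R$ over the other sides of $R$ gives a function in the span of the $i$th list that is within $\eta|I|$ of $1_I$ in $L^1$. These functions are linearly independent, as above. Each list thus has at least $cL^{1/p+c}$ members, and we multiply over the axes.\qed

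\section{Proofs of results from section \ref{sub:trig}}\label{ap:trig}

\subsection{Proof of Lemma \ref{lem:thin}}

(A) Along a branch, put $V_k=\Lambda(\operatorname{ess\,inf}f)2^k|Q_k|$, so that $e^{-\eta_k}\le V_k\le\Lambda e^{\eta_k}$. The corresponding value for the sibling of $Q_k$ is $2V_{k-1}-V_k$, and it obeys the same bounds. Hence
\[
V_k\le2V_{k-1}-1+C\eta_k,\qquad V_{k-1}\le(V_k+\Lambda)/2+C\eta_k.
\]
Let $q=2^{p-1}$ and $\bar\eta_k=\eta_k+\dots+\eta_{k+p-1}$. Iterating the first inequality gives $V_{k+p-1}\le qV_k-(q-1)+C\bar\eta_k$. The weight $a=\Lambda/(\Lambda+2q-2)$ satisfies $a(q-1)=(1-a)\Lambda/2$ and $aq+(1-a)/2=\rho/2$. Thus
\[
V_{k+p-1}^aV_{k-1}^{1-a}\le aV_{k+p-1}+(1-a)V_{k-1}\le\frac\rho2\,e^{C\bar\eta_k}V_k.
\]
Level $k$ therefore multiplies side $t(k)$ by
\[
\frac{V_k}{2V_{k-1}}\ge\rho^{-1}e^{-C\bar\eta_k}\Big(\frac{V_{k+p-1}}{V_{k-1}}\Big)^a.
\]
Multiply over the levels $k\le d-p+1$ with a given key. The last factor telescopes, and at most one further cut has that key. This proves (A).

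\medskip
(B) We first build a staircase of corner boxes that attains the rate in (A), in the spirit of the staircase laminates of Faraco (2003). We then alter the density near their faces, so that every balanced tree is held close to them.

\emph{The staircase.} Let $V_d'=\theta$ if $t(d)=1$, and $V_d'=1$ otherwise. The sequence $V_d=\sum_{j\ge1}2^{-j}V'_{d+j}$ has period $p$, and
\[
V_{d-1}=\frac{V_d+V_d'}2,\qquad V_0=1+\frac{2^{p-1}(\theta-1)}{2^p-1},\qquad V_1=1+\frac{\theta-1}{2^p-1}.
\]
Let $B_0=[0,1]^p$. Obtain $B_d$ from $B_{d-1}$ by multiplying side $t(d)$ by $V_d/(2V_{d-1})\in[c,1-c]$, keeping the corner at the origin. Call the new length of that side $\xi_d$. Since $2V_0/V_1=\rho(\theta)$, we have $s_1(B_d)\asymp\rho(\theta)^{-d/p}$. The shell $B_{d-1}\setminus B_d$ has volume $2^{-d}V_d'/V_0$. Give it density $V_0/V_d'\in[V_0/\theta,V_0]$, and hence mass $2^{-d}$.

\emph{The faces.} For $k\ge1$ and $0\le j<p$, let $F_{k,j}$ be the projection of $B_{k+j}$ along axis $t(k)$. These sets decrease with $j$, losing a fraction at least $c$ of their volume at each step. Let $\kappa=V_0/\sqrt\theta$, and let $\beta\in(0,1)$. There is a function $\psi_k$ on $F_{k,0}$, constant on $F_{k,p-1}$ and on each $F_{k,j}\setminus F_{k,j+1}$, whose mean on $F_{k,j}$ is $\kappa\beta^j$ for every $j$. Its values are $\kappa+O(1-\beta)$. We fix $\beta$, depending only on $p$ and $\Lambda$, so that they lie in $[V_0/\theta,V_0]$.

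Let $\eta>0$ be small, and let $Y_i$ be the union of the intervals $I_k=[\xi_ke^{-\eta},\xi_ke^\eta]$ with $t(k)=i$. The corresponding $\xi_k$ decrease geometrically. These intervals are therefore disjoint, and
\begin{equation}\label{eq:Y}
|Y_i\cap[0,s]|\le C\eta s\quad\text{for all }s>0.
\end{equation}
Let $\Gamma_k$ be the slab with base $F_{k,0}$ and with $x_{t(k)}\in I_k$. Replace the density on $\Gamma_k$ by $\psi_k$, taking the smallest $k$ where slabs overlap. By \eqref{eq:Y}, this changes the mass of each shell by a factor $1+O(\eta)$. Rescale on each shell to restore its mass, and call the result $f$. Then $f\in\F_{\theta(1+C\eta)}$ and $\mu(B_d)=2^{-d}$. Moreover, $f=\psi_k+O(\eta)$ at those points of $\Gamma_k$ for which $x_i\notin Y_i$ for all $i\ne t(k)$.

Now multiply side $t(k)$ of $B_d$ by $e^{\delta_k}$ for $d-p<k\le d$, where $|\delta_k|\le\eta$, and $\delta_k=0$ for $k\le0$. The resulting corner box has mass
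\begin{equation}\label{eq:lin}
2^{-d}+|B_d|\big(\kappa E_d+O(\eta^2)\big),\qquad E_d=\sum_{j=0}^{p-1}\beta^j\delta_{d-j}.
\end{equation}
Indeed, up to volume $O(\eta^2|B_d|)$, we have added or removed one layer for each $k=d-j\ge1$. That layer lies in $\Gamma_k$, has base $F_{k,j}$, and has signed volume $(e^{\delta_k}-1)|B_d|$. By \eqref{eq:Y}, the mean of $f$ on it is $\kappa\beta^j+O(\eta)$.

\emph{Stability.} Set $\eta=C_2\eps$, choosing $C_2$ large and then $\eps_0$ small. In an $\eps$-balanced cyclic tree for $f$, write the position of the level-$d$ cut of the cell at the origin as $\xi_de^{\delta_d}$. We prove by induction that $|\delta_d|\le\eta/(2p)$.

Suppose this holds at earlier levels. Replacing $\delta_d$ by $\eta$ would give $E_d\ge\eta/2$, and hence by \eqref{eq:lin} a mass above $e^\eps2^{-d}$. Likewise $-\eta$ would give a mass below $e^{-\eps}2^{-d}$. Mass increases with $\delta_d$, so $|\delta_d|<\eta$. Now \eqref{eq:lin} and balance give $|E_d|,|E_{d-1}|\le C(\eps+\eta^2)$, where $E_0=0$. Since $\delta_d=\beta^p\delta_{d-p}+E_d-\beta E_{d-1}$,
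\[
|\delta_d|\le\beta^p\frac\eta{2p}+C(\eps+\eta^2)\le\frac\eta{2p}.
\]
The leaf at the origin therefore has first side at most $e^\eta s_1(B_D)$.\qed

\subsection{Proof of Theorem \ref{thm:trig}}

(A) The Fourier partial sums of the square wave are uniformly bounded, and summation by parts bounds their tails. For $x,a\in[0,1]$, this gives
\[
|G_J(x;a)-1(x<a)|\le C\min\{1,(J|x-a|)^{-1}\}.
\]
Each factor in \eqref{eq:nu} is thus within $\omega=C(\log J)/J$ of its indicator in $L^1[0,1]$. Including the errors in the statistics, we have
\[
|\nu(R)-\mu(R)|\le\Lambda\Big(\prod_i(s_i(R)+\omega)-\prod_is_i(R)\Big)+\zeta,\qquad\zeta=(4J+2)^p2^{-b}.
\]
The right side increases with each side of $R$. So if $s(Q)\ge\omega$, then
\begin{equation}\label{eq:err}
|\nu(R)-\mu(R)|\le C|Q|\,\omega/s(Q)+\zeta\quad\text{for all boxes }R\subset Q.
\end{equation}
With or without errors, $\nu$ is additive across a cut and gives the cube mass one.

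Put $\eta_d=\eps2^{-(D-d)/p}$, so that $\sum_d\eta_d\le C$. We show by induction that the cells of depth $d$ exist and satisfy $\nu(Q)=2^{-d}$ and $|\log(2^d\mu(Q))|\le\eta_d$. This is clear for $d=0$. If it holds up to depth $d<D$, then Lemma \ref{lem:thin}(A) gives, for a cell of that depth,
\begin{equation}\label{eq:s}
s(Q)\ge c\rho^{-d/p}\ge cL^{-\alpha}2^{(D-d)/p}.
\end{equation}
With large enough constants, our hypotheses imply that $L/\eps\le J^p$, and make $\omega L^\alpha/\eps$ and $\zeta L/\eps$ as small as we please. Thus $s(Q)\ge\omega$, and the error in \eqref{eq:err} is at most $2^{-d}\eta_d/10$.

The estimated mass of the left child is continuous as the cut moves through the interior of $Q$. It is below $2^{-d-1}$ near one end and above $2^{-d-1}$ near the other, so a cut exists. At any such cut, both children have estimated mass $2^{-d-1}$, and their true masses differ from this by a relative error of at most $\eta_d/5$. This completes the induction, and $\eta_D=\eps$.

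\medskip
(B) Take $f$ from Lemma \ref{lem:thin}(B) with $\theta=\Lambda(1-C_3\eps)$. For $C_3$ large, $f+h\in\F_\Lambda$ whenever $\int h=0$ and $|h|\le6\Lambda\eps$. Supply the rule with the exact statistics of $f$, and let $Q$ be the leaf at the origin of the tree it returns. Since $\rho(\theta)\ge\rho-C\eps$,
\begin{equation}\label{eq:corner}
s_1(Q)\le CL^{-\alpha+C\eps}.
\end{equation}

Let $\mathsf{P}_b$ be the Legendre polynomial of degree $b$. On $[-1,1]$ it is orthogonal to polynomials of lower degree, and satisfies $|\mathsf{P}_b|\le\mathsf{P}_b(1)=1$ and $|\mathsf{P}_b'|\le b(b+1)/2$. Put
\[
\ell=\frac b{11(J+b)},\qquad h(x)=6\Lambda\eps\,\mathsf{P}_b(1-2x_1/\ell)\,1(x_1\le\ell).
\]
Then $\int h=0$. On $[0,\ell]$, each function in the trigonometric list differs from its Taylor polynomial of degree $b-1$ by at most
\[
(2J\ell)^b/b!\le(2eJ\ell/b)^b\le2^{-b}.
\]
As $|h|\le1$, the statistics of $f$ are also valid for $f+h$ at precision $b$. The same tree must therefore be $\eps$-balanced for $f+h$.

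If $s_1(Q)\le\ell/(2b(b+1))$, then $h\ge3\Lambda\eps$ on $Q$, and
\[
\int_Q(f+h)\ge(1+3\eps)\mu(Q)\ge(1+3\eps)e^{-\eps}/L>e^\eps/L,
\]
a contradiction. Hence $s_1(Q)>1/(22(J+b)(b+1))$, and comparison with \eqref{eq:corner} proves (B).

\medskip
(C) Repeat the induction in (A). Under its hypothesis, every cut so far has left each child a fraction at least $c$ of the side that was cut. As that side was a longest one, all aspect ratios are at most $1/c$. Thus $s(Q)\ge c2^{-d/p}=cL^{-1/p}2^{(D-d)/p}$, which replaces \eqref{eq:s}. The rest of the proof is unchanged.\qed

\begin{thebibliography}{99}
\bibitem{a1} Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. (2013). Mergeable summaries. \emph{ACM Trans. Database Syst.} 38.
\bibitem{a2} Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18.
\bibitem{b1} Bazzani, M. and Dasgupta, S. (2026). Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.
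\bibitem{b2} Bentley, J. L. (1975). Multidimensional binary search trees used for associative searching. \emph{Commun. ACM} 18.
\bibitem{b3} Burago, D. and Kleiner, B. (1998). Separated nets in Euclidean space and Jacobians of biLipschitz maps. \emph{Geom. Funct. Anal.} 8.
\bibitem{c1} Chakravorty, A., Cleveland, W. S., and Wolfe, P. J. (2021). Distributed estimation through parallel approximants. arXiv:2112.15572.
\bibitem{c2} Chakravorty, A., Cleveland, W. S., and Wolfe, P. J. (2022). Scalable $k$-d trees for distributed data. arXiv:2201.08288.
\bibitem{c3} Cormode, G., Garofalakis, M., and Shekelyan, M. (2021). Data-independent space partitionings for summaries. \emph{Proc. PODS}.
\bibitem{d1} DeVore, R. A., Konyagin, S. V., and Temlyakov, V. N. (1998). Hyperbolic wavelet approximation. \emph{Constr. Approx.} 14.
\bibitem{d2} Dickerson, M., Duncan, C. A., and Goodrich, M. T. (2000). K-D trees are better when cut on the longest side. \emph{Proc. ESA}.
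\bibitem{f1} Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20.
\bibitem{g1} Gan, E., Ding, J., Tai, K. S., Sharan, V., and Bailis, P. (2018). Moment-based quantile sketches for efficient high cardinality aggregation queries. arXiv:1803.01969.
\bibitem{m1} Malykhin, Y. (2020). Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801.
\bibitem{m2} McMullen, C. T. (1998). Lipschitz maps and nets in Euclidean space. \emph{Geom. Funct. Anal.} 8.
\bibitem{n1} Nelson, J., Nguyen, H., and Woodruff, D. P. (2012). On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.
\bibitem{w1} Wei, Z. and Yi, K. (2018). Tight space bounds for two-dimensional approximate range counting. \emph{ACM Trans. Algorithms} 14.
\end{thebibliography}

\end{document}
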